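# In Real Arithmetic, Exact Penalty Models for Orthogonality Constraints Cost as Much as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalty models for the constraint $X^\top X=I_p$ avoid orthonormalization, but they still form a Gram matrix. We show that this cost is unavoidable for general-purpose models in real arithmetic. A model may use arithmetic, square roots, absolute values, exponentials, logarithms, constraints and auxiliary variables. It may be nonsmooth or degenerate, and solving it globally is free. Its size counts only the nonlinear scalar operations needed to state it.

Suppose that $n\ge p\ge3$ and that models of one size recover, exactly or to arbitrary accuracy, the minimizer of a variable linear objective over the $n\times p$ Stiefel manifold. We prove that the least such size equals, up to absolute constants, the border rank of the product of a $p\times n$ and an $n\times p$ matrix. Among smooth exact penalties with nondegenerate solutions, the penalty of Xiao, Liu and Yuan is optimal up to a constant factor. Similar bounds hold for smooth randomized steps and, for a quadratic objective with $n\ge4p$, when a final orthonormalization is free. The main tool bounds the border rank of the second derivative of a solution map by twice the size of the model. It also shows that algebraic certificates over the reals cannot lower the exponent of verifying a matrix product, positive semidefiniteness or nonsingularity.

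**Keywords** orthogonality constraint, exact penalty function, extended formulation, border rank, matrix multiplication

**Mathematics Subject Classification** 15A69, 65K05, 68Q17, 90C30

## 1 Introduction

We study reformulations of the problem

$$\min_{X\in\mathbb R^{n\times p}} f(X)\quad\text{s.t.}\quad X^\top X=I_p, \tag{1.1}$$

whose feasible set is the Stiefel manifold $\mathcal S_{n,p}$. Write $\Phi(M)=(M+M^\top)/2$. The model PenC of Xiao, Liu and Yuan [26] replaces (1.1) by the minimization, over a compact convex set, of

$$h(X)=f(X)-\tfrac12\big\langle\Phi(\nabla f(X)^\top X),X^\top X-I_p\big\rangle+\tfrac\beta4\|X^\top X-I_p\|_F^2. \tag{1.2}$$

PenC is designed for large $p$, where handling the constraint dominates the computation. It removes orthonormalization from the iteration but keeps the product $X^\top X$.

Can a better model remove this product too? There is some reason to hope so. A penalty returns one number, not $p^2$ numbers. A random vector tests $X^\top X=I_p$ in $O(np)$ operations [9]. Auxiliary variables can also make a constraint much cheaper. For instance, $\det Y=0$ can be written as $Yv=0$, $\|v\|^2=1$, at a cost linear in the number of entries of $Y$.

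We show that the answer is negative for models that handle either of the following examples. Both objectives cost $O(np)$ operations, so any further expense is due to the constraint.

**Example 1 (Linear objective).** Let $f(X)=-\langle G,X\rangle$, where the input $G$ has full column rank. The unique minimizer is the polar factor $\mathcal P(G)=G(G^\top G)^{-1/2}$.

**Example 2 (Quadratic objective).** Let $f(X)=\frac12\operatorname{tr}(X^\top A_0X)-\langle G,X\rangle$, where $G$ is the input and $A_0=\operatorname{Diag}(0_{\lfloor n/2\rfloor},I_{\lceil n/2\rceil})$. This is a special case of the quadratic test problem in [26].

### 1.1 Existing results

The function (1.2) first appeared as a merit function in Gao, Liu and Yuan [10]. Later developments include ExPen [24], constraint dissolving functions [25], penalties for generalized orthogonality [28] and landing methods [1, 11]. All of them use products of Gram type. For eigenvalue problems, the trace penalty [22] recovers the correct column space, so orthonormalization can wait until the end. The NP-hardness results [15, 20] concern the cost of solving (1.1). Our question concerns the cost of stating it.

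In algebraic complexity, Strassen [21] extracted bilinear algorithms from Taylor expansions, and Baur and Strassen [3] showed that a gradient costs a constant multiple of the function. Bürgisser, Karpinski and Lickteig [7] proved that several tasks, including the computation of orthogonal bases, are as hard as matrix multiplication for computation trees. Lickteig [18] studied deterministic membership tests, and Andrews [2] treated determinantal ideals. Bürgisser [5] used perturbation and approximate complexity to handle equations with multiplicities. These are the closest predecessors of our argument. They concern explicit computations, without auxiliary real unknowns or minimization.

Bounds on extended formulations in the tradition of Yannakakis [27] allow auxiliary variables, but assume a linear or conic description. With randomized verification, many statements of linear algebra have certificates of nearly quadratic cost [12]. Künnemann [14] studied whether nondeterminism can replace randomness in verifying integer matrix products. We answer the algebraic version of that question for real inputs.

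### 1.2 Contributions

Let $R_{n,p}$ and $\underline R_{n,p}$ be the rank and border rank of the map $(A,B)\mapsto A^\top B$ on $n\times p$ matrices. Models and their size are defined in Section 2.1.

1. **A general bound.** If models of size $s$ compute a $C^2$ semialgebraic map to arbitrary accuracy, then its second derivative has border rank at most $2s$ (Theorem 1). No constraint qualification, nondegeneracy or bound on the coefficients is assumed.

2. **The cost of orthogonality.** For Example 1 with $p\ge3$, the least size that permits arbitrary accuracy is $\Theta(\underline R_{n,p})$. For smooth exact penalties with nondegenerate solutions it is $\Theta(R_{n,p})$, and (1.2) attains this order (Theorem 2).

3. **Weaker requirements.** A bound of order $\underline R_{n,p}$ remains for maps into $\mathcal S_{n,p}$ whose derivative has rank proportional to $np$ (Theorem 3). It also remains for exact models of Example 2, with $n\ge4p$, that return only the column space (Theorem 4). For $p\ge3$, smooth randomized procedures need $\Omega(R_{n,p})$ operations to halve the distance to the polar factor (Theorem 5).

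4. **Other constraints.** Describing matrix products, matrices of at most half rank, the semidefinite cone or the nonsingular matrices requires the matrix multiplication exponent, even with auxiliary real variables (Theorem 6).

These bounds are relative to matrix multiplication, for which we prove no new lower bound. They count operations and do not address parallel depth or communication. They also require a size that is independent of the accuracy. Section 5.2 explains why.

### 1.3 Organization

Section 2 defines models and collects the tools. Section 3 proves the general bound, and Section 4 applies it to orthogonality constraints. Section 5 treats other constraints and the limits of the results. Section 6 concludes.

### 1.4 Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Unmarked norms are Euclidean or Frobenius norms. The matrix $X_0\in\mathcal S_{n,p}$ consists of the first $p$ columns of $I_n$. The second derivative $D^2\varphi(x)$ is regarded as a bilinear map. The symbol $\langle l,m,k\rangle$ denotes the product of an $l\times m$ and an $m\times k$ matrix. "Almost every" refers to Lebesgue measure.

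## 2 Preliminaries

### 2.1 Models and their size

**Definition 1.** A *model of size $s$*, with input vector $x$ and output vector $z$, is a problem

$$\min_{w=(z,u,v)} q(x,w)\quad\text{s.t.}\quad L(x,w)=0,\qquad v_i=g_i(u_i),\quad i=1,\dots,s. \tag{2.1}$$

Here $L$ is affine, $q$ is a polynomial of degree at most two that is convex in $w$, and each *gate* $g_i$ is $t\mapsto t^2$ or $t\mapsto e^t$. The coefficients are arbitrary real numbers.

This normal form covers the usual operations:

- A product is a difference of two squares, and a reciprocal $r=1/t$ is the equation $rt=1$.
- The conditions $t\ge0$, $t>0$ and $t\in\{0,1\}$ are $t=y^2$, $t=e^y$ and $t=t^2$.
- Square roots, absolute values, maxima and logarithms are defined by their equations and sign conditions.

Each of these operations, and each quotient, takes at most four gates.

Consider any minimization problem whose objective, constraints and output use $N$ such operations, together with any number of affine operations. It becomes a model of size at most $4N$. Auxiliary variables that occur only affinely are removed by Gaussian elimination. Indeed, either the objective is constant along the directions they leave free, or the problem is unbounded whenever it is feasible. Hence a lower bound on size is a lower bound on the cost of evaluating the objective, the constraints and the output once.

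**Definition 2.** Let $\varphi$ be a target map. Fix a nonempty closed semialgebraic set $K$ in the output space, and add the constraint $z\in K$ to (2.1) at no charge. The *error* of the model at $x$ is:

- the supremum of $\|z-\varphi(x)\|$ over optimal points, if there are any;
- the supremum of $\limsup_j\|z_j-\varphi(x)\|$ over minimizing sequences, if the infimum is finite and not attained;
- $+\infty$ otherwise.

A sequence of models *computes $\varphi$ at $x$* if the errors tend to zero and some neighborhood of $\varphi(x)$ contains no feasible output, of any of the models, that lies on $\partial K$.

By default $K$ is the whole space, and the last condition is void. An exact penalty is a constant sequence of models. A quadratic penalty with $\beta\to\infty$ is a nonconstant sequence of fixed size.

Taking for $K$ a ball with $\varphi(x)$ in its interior covers models that are only locally exact. Taking $q=0$ covers the fixed-point equations of an iteration, including its multipliers and other state variables.

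### 2.2 Tensor rank

The *rank* $R(T)$ of a real bilinear map is the least $r$ such that $T(\xi,\xi')=\sum_{i=1}^r\ell_i(\xi)\ell_i'(\xi')c_i$, with linear forms $\ell_i,\ell_i'$ and vectors $c_i$. The *border rank* $\underline R(T)$ is the least $r$ such that $T$ is a limit of maps of rank at most $r$.

A *restriction* of $T$ is obtained by composing its arguments and its value with linear maps. Restriction increases neither quantity, and taking limits does not increase border rank.

We use the following standard facts [4, 6, 19]. Both ranks of $\langle l,m,k\rangle$ are symmetric in $l,m,k$. Block multiplication gives

$$R\langle l,m,k\rangle\le\lceil l/l'\rceil\,\lceil m/m'\rceil\,\lceil k/k'\rceil\;R\langle l',m',k'\rangle, \tag{2.2}$$

and the same holds for $\underline R$. For $n\ge p$ we have $np\le\underline R_{n,p}\le R_{n,p}\le np^2$.

Fix $\kappa\ge1$ and let $n=\lceil p^\kappa\rceil$. Then $\underline R_{n,p}$, $R_{n,p}$ and the total arithmetic cost of the product are all $p^{\omega(\kappa)+o(1)}$, where $\omega(\kappa)$ is the rectangular multiplication exponent. With $\omega=\omega(1)$, we have $\underline R_{m,m}\ge m^\omega$.

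The next lemma finds a full block in a limit of any large space of matrices. It is an elementary form of the degeneration to Borel-fixed subspaces used for border rank in [17].

**Lemma 1.** *Let $E\subset\mathbb R^{n\times p}$ be a subspace and let $1\le r\le p$. Some limit of subspaces $Eg$, with $g\in GL_p$, contains every matrix whose first $r$ columns lie in a certain subspace $F\subset\mathbb R^n$ and whose other columns vanish. The dimension $d$ of $F$ satisfies*

$$\dim E\le(r-1)n+(p-r+1)d.$$

*In particular, if $\dim E\ge\delta np$ and $r=\lceil\delta p/2\rceil$, then $d\ge\delta n/2$.*

*Proof.* The closure of the orbit of $E$ in the Grassmannian is invariant under $GL_p$, so we may take limits repeatedly.

First multiply column $j$ by $t^j$ and let $t\to0$. A basis adapted to the position of the first nonzero column shows that the limit is a product $E_1\times\dots\times E_p$ of spaces of columns.

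Next, for $j<k$, add $t$ times column $k$ to column $j$ and let $t\to\infty$. This replaces $(E_j,E_k)$ by $(E_j+E_k,E_j\cap E_k)$. The integer $\sum_j j\dim E_j$ decreases unless $E_k\subset E_j$. After finitely many steps we therefore have $E_1\supset\dots\supset E_p$. Take $F=E_r$. ∎

### 2.3 Definable functions

We call a set or map *definable* if it is first-order definable in the real field with exponentiation. Semialgebraic maps are definable. By Wilkie's theorem [23], this structure is o-minimal. We use three consequences [8]:

- Definable sets are measurable.
- A definable map on an open set is $C^2$ on an open subset of full measure.
- For a definable family of functions of one variable, there is a number $\nu$ such that the domain of each member splits, up to finitely many points, into at most $\nu$ intervals on which it is $C^1$ and monotone.

**Lemma 2.** *Let $e_j$ be real functions on a cube $Q$, taken from one definable family. If $e_j\to0$ in measure on a measurable set $\Omega\subset Q$, then their first and second partial derivatives tend to zero in measure on $\Omega$.*

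*Proof.* Rescale $Q$ to the unit cube, and set derivatives to zero where they do not exist. On an interval of monotonicity parallel to the $i$th axis, the integral of $|\partial_ie_j|$ over $\{|e_j|\le\eta\}$ is at most $2\eta$. By Fubini's theorem and Markov's inequality,

$$\operatorname{vol}\{x\in\Omega:|\partial_ie_j|>t\}\le\operatorname{vol}\{x\in\Omega:|e_j|>\eta\}+2\nu\eta/t.$$

Let $j\to\infty$ and then $\eta\to0$. The functions $\partial_ie_j$ again belong to one definable family, so the argument can be repeated. ∎

## 3 Model Analysis

We begin with nondegenerate critical points.

**Lemma 3.** *Let $F(x,w)$ be $C^3$. Let $w(x)$ be a $C^2$ map with $\nabla_wF(x,w(x))=0$ near $\bar x$, and suppose that $H=\nabla_w^2F(\bar x,w(\bar x))$ is invertible. Suppose also that the cubic Taylor term of $F$ at this point is $\sum_{i=1}^s\ell_i^2m_i$, with linear forms $\ell_i,m_i$. Then*

$$R(D^2w(\bar x))\le3s,\qquad\underline R(D^2w(\bar x))\le2s.$$

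*Proof.* Put $J\xi=(\xi,Dw(\bar x)\xi)$. Differentiating the stationarity equation twice gives

$$D^2w(\bar x)[\xi,\xi']=-H^{-1}D^3F[J\xi,J\xi',(0,\cdot)].$$

Thus $D^2w(\bar x)$ is a restriction of $D^3F$. Up to a constant factor, $D^3F$ is the sum of the $s$ tensors

$$\ell_i\otimes\ell_i\otimes m_i+\ell_i\otimes m_i\otimes\ell_i+m_i\otimes\ell_i\otimes\ell_i=\lim_{t\to0}\frac{(\ell_i+tm_i)^{\otimes3}-\ell_i^{\otimes3}}{t}.$$

Each has rank at most three and border rank at most two. ∎

A general model need not satisfy any hypothesis of the implicit function theorem. We therefore replace it by a generically shifted quadratic penalty, whose minimizers are nondegenerate. Lemma 2 then transfers the bound to the limit, however ill-conditioned the penalty becomes.

**Theorem 1.** *Let $\varphi$ be a definable $C^2$ map on an open set $U$. Suppose that a sequence of models of size at most $s$ computes $\varphi$ at every point of a measurable set $\Omega\subset U$. Then*

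$$\underline R(D^2\varphi(x))\le2s$$

*for almost every $x\in\Omega$. If $\Omega=U$, this holds for every $x\in U$.*

*Proof.* We may assume that $\Omega$ lies in a closed cube $Q\subset U$. Add dummy gates so that every model has size $s$, and discard redundant rows of $L$. All the models then belong to one definable family, parametrized by their coefficients and gate types.

For the $k$th model, numbers $\eta,\beta>0$ and a vector $c$ with $\|c\|\le1$, define

$$F(x,w)=q(x,w)+\eta\|w-c\|^2+\beta\|L(x,w)\|^2+\beta\sum_{i=1}^s\big(v_i-g_i(u_i)\big)^2. \tag{3.1}$$

This function is smooth and coercive in $w$, so it attains its minimum on $\{z\in K\}$.

Assign to each minimizer the number $\min\{1,\|z-\varphi(x)\|\}$ if $z\in\operatorname{int}K$, and the number $1$ otherwise. Let $\Delta(k,\eta,\beta;x)$ be the supremum of these numbers over all minimizers and all $\|c\|\le1$. It is definable in $x$.

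*Step 1: the minimizers approach the target.* We claim that

$$\limsup_{k\to\infty}\ \limsup_{\eta\to0}\ \limsup_{\beta\to\infty}\ \Delta(k,\eta,\beta;x)=0\qquad(x\in\Omega). \tag{3.2}$$

Fix $x\in\Omega$. Let $B$ be an open ball about $\varphi(x)$, of radius $\varepsilon$ so small that $B$ contains no feasible output on $\partial K$. Take any $k$ for which the error is less than $\varepsilon$. Let $Z$ be the feasible set of that model, including the constraint $z\in K$. It is nonempty and closed.

If $\bar w$ minimizes $q+\eta\|\cdot-c\|^2$ on $Z$, then

$$q(x,\bar w)+\eta\|\bar w-c\|^2\le q(x,w')+\eta(\|w'\|+1)^2\qquad(w'\in Z).$$

As $\eta\to0$, any choice of such points, with any vectors $c$, is therefore a minimizing sequence. If an optimal $w'$ exists, the same inequality bounds this sequence, and its limit points are optimal. In both cases, for all small $\eta$, every such $\bar w$ has its output in $B$, and hence in $B\cap\operatorname{int}K$.

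Fix such an $\eta$ and let $\beta\to\infty$. Comparison with a point of $Z$ bounds the minimizers of (3.1), uniformly in $c$, and forces their constraint residuals to zero. Along a subsequence on which $c$ converges, every limit point is one of the points $\bar w$. Since $B\cap\operatorname{int}K$ is open, we get $\Delta\le\varepsilon$ for all large $\beta$. This proves (3.2).

Restrict $\beta$ and $1/\eta$ to the integers and apply the reverse Fatou lemma three times. We obtain triples $(k_j,\eta_j,\beta_j)$ whose functions $\Delta_j$ satisfy

$$\int_\Omega\Delta_j(x)\,dx\to0. \tag{3.3}$$

*Step 2: a generic shift removes degeneracy.* Fix $j$ and $x$. The critical points of (3.1) are the preimages of $2\eta_jc$ under the smooth map $w\mapsto\nabla_wF(x,w)|_{c=0}$. By Sard's theorem they are all nondegenerate for almost every $c$. The exceptional set of pairs $(x,c)$ is definable. By Fubini's theorem we can therefore fix $c_j$, with $\|c_j\|\le1$, such that all critical points are nondegenerate for almost every $x\in Q$.

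Let $w_j(x)$ be the lexicographically least minimizer of (3.1) with these parameters, and let $z_j(x)$ be its output. The maps $w_j$ belong to one definable family. Each is $C^2$ near almost every $x$. If in addition $\Delta_j(x)<1$, then $z_j$ stays in $\operatorname{int}K$ near $x$, so $w_j$ is a branch of critical points there.

*Step 3: the rank bound.* Only the last sum in (3.1) has third derivatives. Each term $(v_i-g_i(u_i))^2$ is $v_i^2$ plus a function that is affine in $v_i$. Its cubic Taylor term therefore has the form $(du_i)^2m_i$. By Lemma 3,

$$\underline R(D^2z_j(x))\le2s\quad\text{for almost every }x\text{ with }\Delta_j(x)<1. \tag{3.4}$$

*Step 4: the limit.* By (3.3), $z_j-\varphi\to0$ in measure on $\Omega$. Lemma 2 gives $D^2z_j\to D^2\varphi$ in measure. Along a subsequence, both this convergence and $\Delta_j\to0$ hold almost everywhere on $\Omega$. The first assertion now follows from (3.4). The second follows from the continuity of $D^2\varphi$. ∎

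The theorem also applies when the optimal output is not unique.

**Corollary 1.** *Suppose that a model of size $s$, with $K$ the whole space, has optimal points for every $x$ in an open set $U$. Then there is a $C^2$ selection $\psi$ of optimal outputs, on some nonempty open subset of $U$, with $\underline R(D^2\psi)\le2s$.*

*Proof.* Shrink $U$ to a ball. Almost every point $c$ has a unique nearest point in a given nonempty closed set. By Fubini's theorem, we can fix $c$ such that the optimal point nearest to $c$ is unique for almost every $x$. Its output $\psi(x)$ is definable, so it is $C^2$ on some ball.

Replace $q$ by $q+\|w-c\|^2/k$. The new minimizers are no farther from $c$ than the nearest optimal point, and their limit points are optimal. These models therefore compute $\psi$, and Theorem 1 applies. ∎

For explicit smooth formulas we can control rank as well as border rank. A *straight-line program* with $s$ gates computes $v_i=g_i(u_i)$ in order, where $u_i$ is affine in the inputs and in $v_1,\dots,v_{i-1}$. Its outputs are affine in the inputs and in $v$. Here the $g_i$ may be arbitrary functions of one variable. The following argument goes back to [21, 3].

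**Lemma 4.** *Fix an input of a straight-line program, and suppose that each gate is $C^2$ near its argument. Let $\ell_i$ be the differential of $u_i$. Then the quadratic Taylor term of every output is a linear combination of $\ell_1^2,\dots,\ell_s^2$. If the gates are $C^3$, the cubic term has the form $\sum_i\ell_i^2m_i$.*

*Proof.* Use superscripts for homogeneous Taylor terms. Then

$$v_i^{(2)}=g_i'u_i^{(2)}+\tfrac12g_i''\ell_i^2,\qquad v_i^{(3)}=g_i'u_i^{(3)}+g_i''\ell_iu_i^{(2)}+\tfrac16g_i'''\ell_i^3.$$

Both claims follow by induction on $i$. ∎

## 4 The Computational Cost of Orthogonality

### 4.1 Penalty models

We first locate a matrix product in the curvature of $\mathcal S_{n,p}$. If $V$ is tangent at $X_0$, that is, $\Phi(X_0^\top V)=0$, then $\mathcal P(X_0+V)=(X_0+V)(I_p+V^\top V)^{-1/2}$. Hence, for tangent $V$ and $V'$,

$$D^2\mathcal P(X_0)[V,V']=-X_0\Phi(V^\top V'). \tag{4.1}$$

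Let $p\ge3$, $a=\lfloor p/3\rfloor$ and $m=n-2a$. For $A,B\in\mathbb R^{m\times a}$, let $\hat A,\hat B$ consist of their first $p-2a$ rows. With row blocks of sizes $a,a,m$ and column blocks of sizes $a,a,p-2a$, set

$$V_A=\begin{pmatrix}0&0&-\hat A^\top\\0&0&0\\A&0&0\end{pmatrix},\qquad V'_B=\begin{pmatrix}0&0&0\\0&0&-\hat B^\top\\0&B&0\end{pmatrix}.$$

Both matrices are tangent. The only nonzero block of $V_A^\top V_B'$ is $A^\top B$, in position $(1,2)$. Thus

$$D^2\mathcal P(X_0)[V_A,V_B']=\iota(A^\top B), \tag{4.2}$$

where $\iota$ is an injective linear map into the normal space $\{X_0S:S=S^\top\}$. Since $p\le5a$ and $n\le3m$, inequality (2.2) gives

$$R_{n,p}\le75\,R_{m,a},\qquad\underline R_{n,p}\le75\,\underline R_{m,a}. \tag{4.3}$$

Call a straight-line program $F(G,w)$ a *regular exact penalty* for Example 1 if the following holds. For $G$ near $X_0$, the function $F(G,\cdot)$ has a $C^2$ branch of nondegenerate critical points $w(G)=(X(G),y(G))$ with $X(G)=\mathcal P(G)$, and its gates are $C^3$ near their arguments on this branch. The auxiliary vector $y$ may have any length.

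**Theorem 2.** *Let $n\ge p\ge3$.*

1. *If models of size $s$ compute $\mathcal P$ on a neighborhood of $X_0$, then $s\ge\underline R_{n,p}/150$.*
2. *There are models of size $2\underline R_{n,p}$ that compute $\mathcal P$ at every $G$ of full column rank.*
3. *Every regular exact penalty has at least $R_{n,p}/225$ gates.*
4. *For $\beta>4$, the function (1.2) with $f=-\langle G,\cdot\rangle$ is a regular exact penalty that can be evaluated with at most $9R_{n,p}$ gates.*

*Proof.* (1) Theorem 1 and (4.2) give $\underline R_{m,a}\le2s$. Apply (4.3).

(2) Choose bilinear maps $T_k$ of rank at most $\underline R_{n,p}$ with $\|T_k(A,B)-A^\top B\|\le\|A\|\|B\|/k$. Minimize

$$-\langle G,X\rangle+k\|T_k(X,X)-I_p\|^2.$$

Each product takes two gates, and the objective is a convex quadratic in $X$ and the gate values. Its value at $\mathcal P(G)$ exceeds the optimal value of Example 1 by at most $p^2/k$. Moreover, $\|T_k(X,X)\|\ge(p^{-1/2}-1/k)\|X\|^2$. So for large $k$ the minimizers exist and are bounded. Their limit points are feasible and optimal for Example 1, and hence equal $\mathcal P(G)$.

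(3) Lemmas 3 and 4 give $R(D^2\mathcal P(X_0))\le3s$. Apply (4.2) and (4.3).

(4) The products $X^\top X$ and $G^\top X$ take $4R_{n,p}$ gates. The remaining terms take at most $3p^2+2np\le5R_{n,p}$ gates. For this objective,

$$h(X)=-\big\langle G,\tfrac12X(3I_p-X^\top X)\big\rangle+\tfrac\beta4\|X^\top X-I_p\|^2.$$

Let $Y$ be a polar factor of $X$. Every singular value $\sigma$ of $X$ satisfies

$$\big|\tfrac12\sigma(3-\sigma^2)-1\big|=\tfrac12(\sigma-1)^2(\sigma+2)\le(\sigma^2-1)^2.$$

Therefore

$$h(X)\ge-\langle G,Y\rangle+(\beta/4-\|G\|_2)\|X^\top X-I_p\|^2.$$

So $\mathcal P(G)$ is the unique minimizer of $h$ whenever $\beta>4\|G\|_2$. At $G=X_0$ we have $-\langle G,Y\rangle=-p+\frac12\|Y-X_0\|^2$ and $\|X-Y\|\le\|X^\top X-I_p\|$. Thus $h$ grows quadratically away from $X_0$. Its Hessian at the minimizer is positive definite for $G=X_0$, and by continuity for nearby $G$. ∎

**Corollary 2.** *Fix $\kappa\ge1$ and let $n=\lceil p^\kappa\rceil$. The least size of an exact model of Example 1 is $p^{\omega(\kappa)+o(1)}$. In particular, exact models of size $O(p^\tau)$ for $n=p$ would imply $\omega\le\tau$.*

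*Proof.* Combine parts 1 and 4 of Theorem 2 with Section 2.2. For an upper bound valid at every $G$ of full rank, impose $X^\top X=I_p$ directly with $2R_{n,p}$ gates. ∎

Orthonormalization by a Gram product and a recursive Cholesky factorization also takes $p^{\omega(\kappa)+o(1)}$ operations. Thus one evaluation of an exact model of Example 1 cannot have a smaller exponent than a complete orthonormalization.

### 4.2 Smaller families of frames and postprocessing

When $f$ depends only on the column space of $X$, one orthonormal basis per subspace is enough. One might hope that a well-chosen family of bases is cheaper to describe than the whole manifold.

**Theorem 3.** *Let $\varphi:U\to\mathcal S_{n,p}$ be definable and $C^2$, and suppose that $D\varphi$ has rank at least $\delta np$ at some point, where $0<\delta\le1$. If models of size $s$ compute $\varphi$ on $U$, then $s\ge\delta^3\underline R_{n,p}/300$.*

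*Proof.* Let $E$ be the range of $D\varphi$ at that point. Differentiating $\varphi^\top\varphi=I_p$ twice gives

$$\Phi\big(\varphi^\top D^2\varphi[\xi,\xi']\big)=-\Phi\big(D\varphi[\xi]^\top D\varphi[\xi']\big).$$

By Theorem 1, the map $\Gamma(V,V')=\Phi(V^\top V')$ has border rank at most $2s$ on $E\times E$. Since $\Gamma(Vg,V'g)=g^\top\Gamma(V,V')g$, the same holds on $Eg$. Choosing convergent bases extends the bound to limits of these subspaces.

Suppose that $\delta p>2$. Lemma 1 supplies a block with $r=\lceil\delta p/2\rceil\ge2$ columns and $d\ge\delta n/2$. Take two disjoint groups of $b=\lfloor r/2\rfloor\ge\delta p/6$ columns. In an orthonormal basis of $F$, the corresponding block of $\Gamma$ is a multiple of $\langle b,d,b\rangle$. By (2.2),

$$\underline R_{n,p}\le(3/\delta)(7/\delta)^2\cdot2s\le300s/\delta^3.$$

Suppose instead that $\delta p\le2$. The form $\operatorname{tr}\Gamma$ is positive definite on $E$, so $2s\ge\delta np\ge\delta\underline R_{n,p}/p\ge\delta^2\underline R_{n,p}/2$. ∎

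A rule that selects an orthonormal basis of the column space of its input has a derivative of rank at least $p(n-p)$. For $n\ge2p$, Theorem 3 therefore applies to every definable rule of this kind, with $\delta=1/2$.

The first-order method in [26] may finish with a single orthonormalization. This suggests a different saving: solve a cheap model with nonorthogonal solutions, and repair the result once. For Example 1 this works trivially, by returning $G$. For Example 2 it fails.

Let $U_0$ be the set of matrices $G=A_0X+X\Lambda$ with $X\in\mathcal S_{n,p}$ and $\Lambda$ symmetric positive definite. For such a $G$, the function $f(Y)+\frac12\langle\Lambda,Y^\top Y-I_p\rangle$ is strictly convex and stationary at $X$. Hence $X$ is the unique solution of Example 2, and the map $(X,\Lambda)\mapsto G$ is injective.

Its derivative is also injective. If $A_0\dot X+\dot X\Lambda+X\dot\Lambda=0$ with $\dot X$ tangent, the inner product with $\dot X$ gives $\dot X=0$, and then $\dot\Lambda=0$. The dimensions agree, so $U_0$ is open and $X,\Lambda$ are smooth functions of $G$.

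**Theorem 4.** *Let $n\ge4p$. Suppose that a model of size $s$, with $K$ the whole space, has optimal points for every $G$ in a nonempty open subset of $U_0$. Suppose that each optimal output $W\in\mathbb R^{n\times p}$ has the same column space as the solution of Example 2. Then $s\ge\underline R_{n,p}/1024$.*

*Proof.* By Corollary 1, there is a $C^2$ selection $W(G)$ on an open set with $\underline R(D^2W)\le2s$. Write $W=XS$, where $S=X^\top W$ is invertible. Split the rows according to the blocks of $A_0$, of sizes $n_1,n_2$. Then $G_1=X_1\Lambda$ and $G_2=X_2(I_p+\Lambda)$, so

$$W_i=G_iT_i(G),\qquad T_1=\Lambda^{-1}S,\qquad T_2=(I_p+\Lambda)^{-1}S.$$

Fix $G$ and consider the directions $\xi=X\dot\Lambda$ with $\dot\Lambda$ symmetric. Along $\xi$, the derivative of $\Lambda$ is $\dot\Lambda$. Since $T_1T_2^{-1}=I_p+\Lambda^{-1}$, the map $\xi\mapsto(DT_1[\xi],DT_2[\xi])$ is injective on these directions. For some $i$, the matrices $DT_i[\xi]$ therefore form a space $E\subset\mathbb R^{p\times p}$ of dimension at least $p^2/4$.

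Choose $N\in\mathcal S_{n_i,n_i-p}$ with $N^\top G_i=0$. Then $N^\top X_i=0$, so $N^\top\xi_i=0$. For $B\in\mathbb R^{(n_i-p)\times p}$, let $\zeta$ have $i$th block $NB$ and other block zero. The product rule gives

$$N^\top D^2W_i[\zeta,\xi]=N^\top\big(\zeta_i\,DT_i[\xi]+\xi_i\,DT_i[\zeta]+G_i\,D^2T_i[\zeta,\xi]\big)=B\,DT_i[\xi].$$

Hence $(B,C)\mapsto BC$, restricted to $C\in E$, has border rank at most $2s$. This bound is preserved when $E$ is replaced by $Eg$ or by a limit of such spaces. Lemma 1 with $\delta=1/4$ gives $\underline R\langle n_i-p,d,r\rangle\le2s$ for some $d,r\ge p/8$. Finally, $n_i-p\ge n/4-1/2\ge n/8$, so (2.2) yields $\underline R_{n,p}\le8^3\cdot2s$. ∎

### 4.3 Randomized methods

Randomness does permit cheap individual steps. For a random vector $v$, the update $X\mapsto X-\gamma X(X^\top X-I_p)vv^\top$ takes $O(np)$ operations. The next theorem bounds the total work of any smooth procedure built from such steps, including procedures that keep internal state.

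**Theorem 5.** *Let $n\ge p\ge3$. Let $\Psi$ be a random straight-line program with at most $s$ gates, each $C^2$ near its argument at the input $X_0$. Suppose that*

$$\mathbb E\|\Psi(X)-\mathcal P(X)\|^2\le\tfrac14\|X-\mathcal P(X)\|^2 \tag{4.4}$$

*for all $X$ near $X_0$. Then $s\ge R_{n,p}/300$.*

The Newton–Schulz step $X\mapsto\frac12X(3I_p-X^\top X)$ satisfies (4.4) with $4R_{n,p}$ gates, so the order is sharp.

*Proof.* Apply (4.4) on a countable dense set of feasible points. By continuity, almost surely $\Psi\circ\mathcal P=\mathcal P$ near $X_0$. Put $M=D\Psi(X_0)$. Differentiating twice and using (4.2), we obtain

$$D^2\Psi(X_0)[V_A,V_B']=(I-M)\,\iota(A^\top B). \tag{4.5}$$

By Lemma 4, this bilinear map has rank at most $s$.

For a normal vector $N$ and small $t$, we have $\mathcal P(X_0+tN)=X_0$. Thus (4.4) and Fatou's lemma give $\mathbb E\|MN\|^2\le\frac14\|N\|^2$. Sum this over an orthonormal basis of the range of $\iota$. For some realization satisfying (4.5), the restriction of $M$ to that range has squared Frobenius norm at most $a^2/4$. The vectors that it fixes then span at most $a^2/4$ dimensions.

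For this realization, $E=(\ker(I-M)\iota)^\perp\subset\mathbb R^{a\times a}$ has dimension at least $3a^2/4$. By (4.5), all the forms $\langle C,A^\top B\rangle$ with $C\in E$ lie in the span of $s$ products of a linear form in $A$ and a linear form in $B$. Linear changes of $A$ and $B$ give the same statement for every translate $gEg'$, with $g,g'\in GL_a$.

Apply Lemma 1 with $r=\lceil a/2\rceil$. It gives $(a-r+1)(a-d)\le a^2/4$, so $d>a/2$. Four translates of the resulting $d\times r$ block span $\mathbb R^{a\times a}$. Spanning is an open condition, so four translates of $E$ also span this space. Hence $R_{m,a}\le4s$, and (4.3) completes the proof. ∎

## 5 Extensions and Limits

### 5.1 Other constraints and real certificates

Say that a set has a *description of size $s$* if it is a finite union of sets of the form

$$\{z:\text{there are }u,v\text{ with }L(z,u,v)=0\text{ and }v_i=g_i(u_i)\text{ for }i\le s\},$$

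with $L$ and $g_i$ as in Definition 1. The number of sets in the union is not counted.

**Theorem 6.** *Every description of each of the following sets has size at least $\frac12\underline R_{m,m}\ge\frac12m^\omega$:*

1. *the triples $(A,B,C)$ of $m\times m$ matrices with $AB=C$;*
2. *the matrices of order $2m$ and rank at most $m$;*
3. *the positive semidefinite matrices of order $3m$;*
4. *the nonsingular matrices of order $3m$.*

*Each of these sets has a description of size $O(R_{m,m})$.*

*Proof.* For (1), take $(A,B)$ as the input, $C$ as the output and $q=0$. Some member of the union is feasible on a set of inputs of positive measure, and there it computes $AB$. Apply Theorem 1.

Part (2) follows from (1), because $\begin{pmatrix}I_m&B\\A&C\end{pmatrix}$ has rank $m$ exactly when $C=AB$.

For (3) and (4), restrict the description to the matrices

$$\begin{pmatrix}I_m&V\\V^\top&Y\end{pmatrix},\qquad V\in\mathbb R^{m\times2m},\quad Y=Y^\top.$$

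With input $x\in\mathbb R^{m\times2m}$ and output $(V,Y)$, minimize

$$q=\operatorname{tr}Y-2\langle x,V\rangle+\|x\|^2=\operatorname{tr}(Y-V^\top V)+\|V-x\|^2.$$

In case (3), the feasible outputs are those with $Y\succeq V^\top V$. In case (4), take $K=\{(V,Y):Y\succeq V^\top V\}$. Its boundary consists of singular matrices, so no feasible output lies on it. The feasible outputs in $K$ are those with $Y\succ V^\top V$.

In both cases the infimum is zero, and the outputs of every minimizing sequence converge to $\varphi(x)=(x,x^\top x)$. Some member of the finite union has infimum zero on a set of inputs of positive measure, and there it computes $\varphi$. Writing $x=(A\ \ B)$ shows that $D^2\varphi$ restricts to $A^\top B$. Theorem 1 gives the bound.

For the upper bounds on a matrix $Z$, use the equations $Z=UV^\top$, $Z=UU^\top$ and $ZU=I$. In case (1), use $AB=C$ itself. ∎

Consider a verifier that guesses any finite number of reals and then runs a finite tree of arithmetic operations, square roots and sign tests. Suppose that each path has at most $N$ nonlinear operations and tests. The accepted set then has a description of size $4N$. So if the verifier accepts exactly one of the sets in Theorem 6, among all real inputs, then $N\ge m^\omega/8$.

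In particular, linear dependence of the columns of a square matrix has a certificate of quadratic cost, whereas certifying their independence has exponent $\omega$.

### 5.2 The role of the hypotheses

Our bounds require one size to serve for every accuracy. If the size may grow with the accuracy, large real constants can pack many integer equations into one. This device is used by Korec and Wiedermann [13].

**Proposition 1.** *For $0<\varepsilon<1$, some set within Hausdorff distance $\varepsilon$ of $\mathcal S_{n,p}$ has a description of size $O(np\log(2np/\varepsilon))$.*

*Proof.* Let $M=\lceil2np/\varepsilon\rceil$. Use binary variables to describe integer matrices $Z\in\mathbb Z^{n\times p}$ and $E\in\mathbb Z^{p\times p}$ with $|Z_{ij}|\le M$ and $|E_{ij}|\le2Mn$. Fix an integer $b>4M^2n$, and put $y_i=b^i$ and $y'_j=b^{pj}$. Impose the equation

$$\langle Zy,Zy'\rangle=y^\top(M^2I_p+E)y',$$

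which takes $2n$ gates.

The entries of $Z^\top Z-M^2I_p-E$ are integers of absolute value less than $b$, and they multiply distinct powers of $b$. So the equation forces all of them to vanish. For $X=Z/M$ this gives $\operatorname{dist}(X,\mathcal S_{n,p})\le\|X^\top X-I_p\|\le\varepsilon$.

Conversely, let $X\in\mathcal S_{n,p}$ and round $MX$ to an integer matrix $Z$. The entries of $Z^\top Z-M^2I_p$ are at most $M\sqrt n+n/4\le2Mn$ in absolute value, and $\|Z/M-X\|\le\varepsilon$. ∎

It also matters that a model is a single minimization. The constraint $\|X\|_2\le1$ says that $\|Xv\|^2\le\|v\|^2$ for all $v$. Example 1 therefore has a semi-infinite formulation with $O(np)$ nonlinear operations, and Theorem 1 does not apply to it. A smooth algorithm for that formulation which achieves (4.4) is still subject to Theorem 5.

## 6 Conclusion

In real arithmetic, the least cost of a general-purpose model of orthogonality constraints is determined by matrix multiplication. For linear objectives with $p\ge3$, it is the border rank up to constants when arbitrary accuracy is required, and the rank when the penalty is regular and exact. The function (1.2) is optimal in the second class. Nonsmoothness, splitting variables as in [16], degeneracy and unbounded penalty parameters can together gain at most a constant times the ratio of rank to border rank, and this does not change the exponent.

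Further savings must therefore come from constant or subpolynomial factors, from parallel execution, or from special structure in the objective. Whether models tailored to the Kohn–Sham energy can be both cheaper and efficiently solvable remains open.
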